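# On Sketching Matrix Norms with Polynomial Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Schatten norms of an $n\times n$ matrix cannot be approximated from substantially fewer than $n^2$ linear measurements. We show that these lower bounds survive far beyond linearity. In a *degree-$D$ sketch*, each of the $k$ measurements is an arbitrary polynomial of degree at most $D$ in the entries. The measurements are chosen at random before the input is seen, are evaluated exactly, and may be decoded in any way. For $\alpha\ge2$ we prove:

1. For $p=\infty$, and for each fixed $p>0$ that is not an even integer, an $\alpha$-approximation to the Schatten $p$-norm requires
$$k\ \ge\ n^2\exp\Big(-O_p\big(\sqrt{D\log n\cdot\log(\alpha\log n)}\big)\Big).$$
For constant $\alpha$ this is $n^{2-o(1)}$ whenever $D=o(\log n/\log\log n)$. For $p=\infty$, one measurement of degree $O(\log n)$ suffices.

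2. The same bound holds for approximating the top right singular vector, even under the promise $\sigma_1\ge\alpha\sigma_2$. For this problem and the operator norm, when $\alpha\ge\log n$, the optimal dimension is $n^{2-o(1)}$ if and only if $\alpha^D=n^{o(1)}$.

3. For even $p$, with $p,D,\alpha$ constant, $k\ge n^{2-O(\sqrt{D/p})}$.

4. Distinguishing rank at most $r<n$ from rank $n$ requires $k\ge (r+1)(r+4)/(D(D+3))$. For constant $D$ this is optimal up to a constant factor.

## 1 Introduction

A sketch replaces a large input by a short list of measurements from which some statistic can still be estimated. For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the basic statistics are the Schatten norms $\|A\|_p=(\sum_i\sigma_i^p)^{1/p}$. Here $p=1$ gives the trace norm, $p=\infty$ the operator norm, and by convention $p=0$ the rank.

Li, Nguyễn and Woodruff [11] began the study of their sketching complexity. They proved lower bounds for bilinear sketches $SAT$, and then asked how much of each bound survives for general linear measurements. Their algorithm for even $p$ relies on the fact that $\|A\|_p^p$ is a polynomial. They also pointed out, in connection with their first open question, that squaring a matrix can make its norm easier to estimate.

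This suggests letting the measurements themselves be polynomials. Doing so can help a great deal. The Schatten 4-norm needs $\Omega(n)$ linear measurements, but $O(1)$ quadratic measurements estimate $\|A^TA\|_F$. Polynomial measurements also include linear sketches of the covariance matrix, exact low-order spectral moments, and the output of a bounded number of unnormalized block power iterations. We ask whether any such measurements can break the quadratic barrier for the operator norm, the trace norm or the rank.

**Sketching Model.** A *degree-$D$ sketch of dimension $k\ge1$* is a distribution over pairs $(F,g)$. Each coordinate of $F:\mathbb R^{n\times n}\to\mathbb R^k$ is a real polynomial of total degree at most $D$, and the decoder $g$ is a Borel function. The sketch is an *$\alpha$-approximation* to the Schatten $p$-norm if, for every $A$,
$$\Pr\{\|A\|_p\le g(F(A))\le\alpha\|A\|_p\}\ge2/3 .$$
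It *finds the top singular vector under gap $\alpha$* if it outputs a unit vector $v'$ with the following guarantee. Whenever $A\neq0$ and $\sigma_1\ge\alpha\sigma_2$, we have $|\langle v',v\rangle|\ge1/2$ with probability at least $2/3$, where $v$ is the top right singular vector.

There is no restriction on coefficients, precision or running time. The general linear sketches of [11] are the case $D=1$.

**Previous Results.** For general linear sketches and constant approximation factors, [11] proved $\Omega(n^{3/2})$ for $p=\infty$ and the top singular vector, and $\Omega(\sqrt n)$ for $p\in\{0,1\}$. For the rank it proved $\Omega(n^2)$ in the bilinear model.

Li and Woodruff [12] obtained $\Omega(n^2/\alpha^4)$ for $p=\infty$, matching [1], and $\Omega(n^{2-4/p})$ for even $p$, matching [11]. Price and Xun [13] deduced a bound for the top singular vector under a gap. Recently Yang [15] proved $n^2/\operatorname{polylog}n$ for every fixed non-even $p>0$ and fixed accuracy. All of these results concern $D=1$. Multi-pass and row-order streams, which allow certain non-linear measurements, are studied in [3].

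Polynomial statistics followed by a decoder also appear in work on the low-degree method. Diakonikolas, Kane, Liu and Pittas [7] rule out thresholds of a single polynomial for non-Gaussian component analysis. Hsieh et al. [10] prove total variation bounds for structured statistics, such as symmetric polynomials and subgraph counts. We need to handle an arbitrary function of nearly $n^2$ arbitrary polynomials. We know of no earlier superlinear lower bound for our problems that covers all quadratic measurements.

**Our Results.** Table 1 lists the bounds for constant $\alpha$. Theorems 4.2 and 4.3 give the dependence on $\alpha$. For norms with $D=1$ the bounds of [12, 15] are sharper, and our contribution is the range $D\ge2$.

| Problem | Known for $D=1$ | Degree $D$: lower bound | Degree $D$: upper bound |
|---|---|---|---|
| $p=\infty$; top singular vector under gap $\alpha$ | $\Theta(n^2)$ [12, 13] | $n^{2-o(1)}$ for $D=o(\frac{\log n}{\log\log n})$ | $O(n+n^2/\alpha^{2D})$ |
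| finite non-even $p>0$ | $n^2/\operatorname{polylog}n$ [15] | $n^{2-o(1)}$ for $D=o(\frac{\log n}{\log\log n})$ | $n^2$ |
| even $p>0$ | $\Theta(n^{2-4/p})$ [11, 12] | $n^{2-O(\sqrt{D/p})}$ for constant $D$ | $O(n^{2-4D/p})$ if $2D$ divides $p$ |
| $p=0$ | $\Theta(n^2)$, bilinear [11] | $\Omega(n^2/D^2)$ | $n^2$ |

*Table 1: Sketch dimension for fixed $p$ and constant $\alpha\ge2$.*

In particular, low-degree preprocessing gives no polynomial saving for any non-even $p$. For the operator norm and the top singular vector with $\alpha\ge\log n$, a polynomial saving is possible exactly when the block power method already achieves one.

**Our Techniques for Norms.** Linear lower bounds use the fact that a linear image of Gaussian noise is Gaussian. A polynomial image has no usable density, so we proceed differently.

We take $A=\frac1n\sum_i\sqrt{x_i}\,G_iH_i^T$, a sum of $q$ independent Gaussian products. We move the weights $x_i$ along a path that preserves $q-1$ moments but changes the norm. Moment-preserving paths, with one atom dominating the fractional moment, are also used by Yang [15]. For our ensemble there is an exact identity. The derivative of any acceptance probability along the path is a multiple of its correlation with the single *cycle*
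$$\operatorname{tr}(W_0W_1\cdots W_{q-1}),$$
where $W_i$ is the centered Wishart matrix of $G_i$.

The main step is to bound this correlation. A monomial of degree $D$ involves at most $D$ of the $G_i$. We single out $j$ equally spaced positions on the cycle, and draw $T$ independent copies of the matrix at every other position. The sketches of all the resulting combinations are determined by only $k(qT)^D$ polynomials in the $j$ special matrices. Each arc between special positions, however, takes $T^\ell$ values, where $\ell\gg D$ is its length. Already for a small power $T$ of $n$, these values spread over all $n^2$ directions. A short list of polynomials cannot be informative in so many directions, and we gain a factor of roughly $\sqrt{k}/n$ for each arc.

Counting many combinations against few messages is an idea from simultaneous communication complexity [2]. Multiplying the $j$ gains follows the use of level-$j$ inequalities in hidden matching lower bounds [8]. Since our messages are exact real numbers, we prove the form of that inequality we need in Appendix A.

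**Our Techniques for the Rank.** We use the hard pair $UV^T$ and $UV^T+\gamma G$ of [11], and their idea of absorbing the perturbation into $U$ and $V$. In place of their explicit construction, we count the complex planes on which a sketch is constant.

**Open Question 1.** Does the operator norm require $n^2/\alpha^{O(D)}$ measurements? For even $p\gg D$, is the right dimension $n^{2-\Theta(D/p)}$?

**Open Question 2.** What happens if the polynomials are chosen adaptively? Our argument needs the same measurements for all combinations of copies.

## 2 Preliminaries

**Notation.** Throughout, $n\ge3$ and logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The law of an $n\times d$ matrix of independent standard Gaussians is $\mathcal G(n,d)$. Total variation distance is $d_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

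**Gaussian estimates.** For $G\sim\mathcal G(n,d)$ with $d\le n$, each of the events
$$\sigma_1(G)>\sqrt n+\sqrt d+t,\qquad \sigma_d(G)<\sqrt n-\sqrt d-t \tag{2.1}$$
has probability at most $e^{-t^2/2}$ [14]. Put
$$W(G)=(GG^T-dI)/n .$$
Then $W=W(G)$ satisfies $\mathbb EW=0$, $\mathbb E\|W\|^4\le C$, and
$$\mathbb E\,W_{xy}W_{x'y'}=\frac d{n^2}(\delta_{xx'}\delta_{yy'}+\delta_{xy'}\delta_{yx'}). \tag{2.2}$$

Let $X$ be a standard Gaussian vector. If $f$ is 1-Lipschitz, Gaussian concentration gives $\|f(X)-\mathbb Ef(X)\|_{L^\Lambda}\le C\sqrt\Lambda$ for $\Lambda\ge2$. If $f\ne0$ is a real polynomial of degree at most $s$, where $s\ge1$, the Carbery–Wright inequality [4] gives
$$\Pr\{|f(X)|\le\epsilon\|f(X)\|_{L^2}\}\le Cs\,\epsilon^{1/s}. \tag{2.3}$$

**Algebraic sets.** Let $\mathcal H^d$ be Hausdorff measure and let $\kappa_d$ be the volume of the unit ball of $\mathbb R^d$. We use two published results.

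**Theorem 2.1 (Lelong; see [6]).** *If $Z\subset\mathbb C^N$ is a closed complex submanifold of dimension $d$ and $x\in Z$, then $\mathcal H^{2d}(Z\cap B(x,t))\ge\kappa_{2d}t^{2d}$.*

**Theorem 2.2 (Charbonnel and Moreau [5, Theorem 1], for $\mathfrak{gl}_m$).** *The pairs $(B,B')$ of complex $m\times m$ matrices such that $sB+tB'$ is nilpotent for all $s,t\in\mathbb C$ form an algebraic set of dimension $3m(m-1)/2$.*

## 3 Polynomial Measurements and Long Cycles

For an integer $D\ge1$ and $0<\eta\le1$, define
$$j=\lceil16/\eta\rceil,\qquad \ell=\lceil16D/\eta\rceil,\qquad q=j(\ell+1). \tag{3.1}$$
Then $256D/\eta^2\le q\le306D/\eta^2$.

**Theorem 3.1.** *Suppose that $n$ exceeds an absolute constant, $(\log n)^q\le n$, and $k\le n^{2-\eta}$. Let $G_i\sim\mathcal G(n,d_i)$, $0\le i<q$, be independent, with $1\le d_i\le n$, and put $W_i=W(G_i)$. For every polynomial map $F$ of degree at most $D$ with $k$ coordinates and every Borel $\varphi:\mathbb R^k\to[-1,1]$,*
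$$\big|\mathbb E\,\varphi(F(G_0,\dots,G_{q-1}))\operatorname{tr}(W_0\cdots W_{q-1})\big|\le C^qn^{-4}.$$

We need two lemmas. The first lets us treat $K$ exact polynomial values like a message of $O(KD\log R)$ bits. Its proof is in Appendix A.

**Lemma 3.1.** *Let $X\sim N(0,I_N)$ and let $P:\mathbb R^N\to\mathbb R^K$ be a polynomial map of degree at most $D$. Let $R\ge\max\{N,K+1,D\}$ and $\Lambda=C_0KD\log R$, where $C_0$ is a sufficiently large absolute constant. Let $\omega$ be a $B$-Lipschitz map from $\mathbb R^N$ to a Euclidean space, with $|\omega|\le B$ and*
$$\|\langle u,\omega(X)\rangle\|_{L^\Lambda}\le\rho\quad\text{for all unit vectors }u.$$
*Then every Borel map $\psi$ from $\mathbb R^K$ to the unit ball of that space satisfies*
$$|\mathbb E\langle\psi(P(X)),\omega(X)\rangle|\le3\rho+CB/R.$$

The second says that products formed from a few Wishart matrices have a small second moment in every direction. It is related to the construction of quantum expanders from random matrices [9], but has an elementary proof.

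**Lemma 3.2.** *Let $T\le n$ and $T^\ell\ge n^4$. For $i\in[\ell]$ and $t\in[T]$, let $W_i^{(t)}$ be independent matrices distributed as $W(G)$ with $G\sim\mathcal G(n,d_i)$, $d_i\le n$. For $\mathbf t\in[T]^\ell$ put $M_{\mathbf t}=W_1^{(t_1)}\cdots W_\ell^{(t_\ell)}$. Then*
$$\Sigma=T^{-\ell}\sum_{\mathbf t}\operatorname{vec}(M_{\mathbf t})\operatorname{vec}(M_{\mathbf t})^T\quad\text{satisfies}\quad \mathbb E\|\Sigma\|\le C^\ell/n .$$

*Proof.* For a linear operator $\Psi$ on $\mathbb R^{n\times n}$, define $\Psi^\sharp$ by $\Psi^\sharp_{(x,y),(x',y')}=\Psi_{(x,x'),(y,y')}$. This only permutes entries, so $\|\Psi^\sharp\|\le|\Psi|$. If $\Psi(Z)=\langle V,Z\rangle U$, then $\Psi^\sharp=U\otimes V$, so $\|\Psi^\sharp\|=\|U\|\|V\|$.

Define the self-adjoint operators
$$\Phi_i(Z)=\frac1T\sum_tW_i^{(t)}ZW_i^{(t)},\qquad \Pi_i(Z)=\frac{d_i}{n^2}\operatorname{tr}(Z)I,\qquad \Psi_i=\Phi_i-\Pi_i .$$
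Then $\Sigma=(\Phi_1\cdots\Phi_\ell)^\sharp$, and telescoping gives
$$\Phi_1\cdots\Phi_\ell=\Psi_1\cdots\Psi_\ell+\sum_{i=1}^\ell\Psi_1\cdots\Psi_{i-1}\Pi_i\Phi_{i+1}\cdots\Phi_\ell. \tag{3.2}$$

By (2.2), $\mathbb E\Psi_i$ is $d_i/n^2$ times transposition. Since $\Phi_i$ is an average of $T$ independent terms,
$$\mathbb E\Psi_i^2\preceq\big(n^{-2}+T^{-1}\mathbb E\|W_i^{(1)}\|^4\big)I\preceq(C/T)I .$$
Taking expectations one factor at a time gives
$$\mathbb E|\Psi_1\cdots\Psi_\ell|^2\le n^2(C/T)^\ell\le C^\ell/n^2 .$$
So the first term of (3.2) contributes at most $C^\ell/n$ to $\mathbb E\|\Sigma\|$.

The $i$-th summand of (3.2) is the map $Z\mapsto(d_i/n^2)\langle V,Z\rangle U$, where $U=\Psi_1\cdots\Psi_{i-1}(I)$ and $V=\Phi_\ell\cdots\Phi_{i+1}(I)$. Both $\Phi_a$ and $\Psi_a$ increase the operator norm of a matrix by a factor of at most
$$\beta_a=1+\frac1T\sum_t\|W_a^{(t)}\|^2 .$$
The $\beta_a$ are independent and have bounded means. Each summand therefore contributes at most $C^\ell/n$. □

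*Proof of Theorem 3.1.* Divide the cycle into $j$ consecutive arcs of $\ell+1$ matrices. In arc $a$, call the first Gaussian matrix $X_a$ and the others $Y_{a,1},\dots,Y_{a,\ell}$. With $M_a=W(Y_{a,1})\cdots W(Y_{a,\ell})$, the cycle is
$$\operatorname{tr}\big(W(X_1)M_1\cdots W(X_j)M_j\big).$$
The hypotheses imply $q\le\log n$.

*Step 1: truncation.* Let $\bar X_a$ be the Euclidean projection of $X_a$ onto the convex set $\{X:\|X\|\le3\sqrt n\}$, and let $\bar W_a=W(\bar X_a)$. By (2.1), $\bar X_a\ne X_a$ with probability at most $e^{-n/2}$. The trace is at most $n$ times the product of the operator norms of its independent factors. By Cauchy–Schwarz, replacing every $W(X_a)$ by $\bar W_a$ inside the trace changes the expectation by at most $C^qn\sqrt j\,e^{-n/4}\le C^qn^{-4}$.

We have $\|\bar W_a\|\le9$, and $\bar W_a$ is a $(6/\sqrt n)$-Lipschitz function of $X_a$. Also $|\mathbb E\bar W_a|\le C\sqrt n\,e^{-n/4}$. Gaussian concentration gives, for every matrix $U$ and every $\Lambda\ge2$,
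$$\|\langle U,\bar W_a\rangle\|_{L^\Lambda}\le C\sqrt{\Lambda/n}\,|U|. \tag{3.3}$$

*Step 2: the cycle as an inner product.* Write $X=(X_1,\dots,X_j)$. There is a rearrangement $\omega(X)$ of the entries of $\bar W_1\otimes\cdots\otimes\bar W_j$ such that
$$\operatorname{tr}(\bar W_1M_1\cdots\bar W_jM_j)=\langle\omega(X),M_1\otimes\cdots\otimes M_j\rangle .$$
For every tensor $u$,
$$\|\langle u,\omega(X)\rangle\|_{L^\Lambda}\le\big(C\sqrt{\Lambda/n}\big)^j|u|. \tag{3.4}$$
To see this, condition on all factors but one and apply (3.3). Then use Minkowski's inequality $\|(\sum_s\xi_s^2)^{1/2}\|_{L^\Lambda}\le(\sum_s\|\xi_s\|_{L^\Lambda}^2)^{1/2}$ and induct on $j$. Both $|\omega|$ and the Lipschitz constant of $\omega$ are at most $B=(9\sqrt n)^j$.

*Step 3: independent copies.* Let $T=\lceil n^{\eta/(4D)}\rceil$, so that $T\le n$ and $T^\ell\ge n^4$. Draw $T$ independent copies of each $Y_{a,i}$. Every $\mathbf t\in[T]^{j\times\ell}$ selects a tuple $Y_{\mathbf t}$ of copies, with the original distribution. Let $\mathbf M_{\mathbf t}$ be the corresponding tensor $M_1\otimes\cdots\otimes M_j$. Averaging over $\mathbf t$, the expectation we must bound equals
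$$\mathbb E\langle\omega(X),w\rangle,\qquad w=T^{-j\ell}\sum_{\mathbf t}\varphi(F(X,Y_{\mathbf t}))\,\mathbf M_{\mathbf t}.$$

Let $\Sigma_a$ be the matrix of Lemma 3.2 for arc $a$. The average of $\mathbf M_{\mathbf t}\mathbf M_{\mathbf t}^T$ is $\Sigma_1\otimes\cdots\otimes\Sigma_j$. Testing $w$ against a unit vector and using $|\varphi|\le1$ and Cauchy–Schwarz, we get
$$|w|\le\prod_a\|\Sigma_a\|^{1/2}\quad\text{for every }X. \tag{3.5}$$

*Step 4: few polynomials determine $w$.* Fix all the copies. Group the monomials of each coordinate of $F$ according to the set $S\subset[j]\times[\ell]$ of $Y$-matrices they involve. Only sets with $|S|\le D$ occur, and the group of $S$ depends on $\mathbf t$ only through $\mathbf t_S$. There are at most $(1+j\ell T)^D\le(qT)^D$ pairs $(S,\mathbf t_S)$. Hence $w$ is a Borel function of $K$ polynomials in $X$ of degree at most $D$, where
$$K\le k(qT)^D\le n^{2-3\eta/4}(2q)^D .$$

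Apply Lemma 3.1 with $R=n^j$. This is allowed because $X$ has at most $jn^2$ coordinates and $j\ge16$. Since $q\eta/4\ge64D$, we have $(\log n)^{64D}\le n^{\eta/4}$. As $Dj\le q\le\log n$,
$$\Lambda=C_0KDj\log n\le n^{2-3\eta/4}\,C_0(2\log n)^D\log^2n\le n^{2-\eta/2}.$$
The error term $B/R=(9/\sqrt n)^j$ is absorbed by the bound (3.4). Using (3.5), we obtain
$$|\mathbb E_X\langle\omega(X),w\rangle|\le\big(C\sqrt{\Lambda/n}\big)^j\prod_a\|\Sigma_a\|^{1/2}.$$

The $\Sigma_a$ are independent. By Lemma 3.2, the expectation of the right side is at most
$$C^q(\Lambda/n^2)^{j/2}\le C^qn^{-\eta j/4}\le C^qn^{-4}.\qquad\square$$

## 4 Lower Bounds for Polynomial Sketches

### 4.1 The hard distributions

Let $G_i,H_i\sim\mathcal G(n,d_i)$, $0\le i<q$, be independent, and put $W_i=W(G_i)$. Given a continuously differentiable path of positive weights $x_i(\theta)$, define
$$A_\theta=\frac1n\sum_{i=0}^{q-1}\sqrt{x_i(\theta)}\,G_iH_i^T .$$

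**Lemma 4.1.** *Suppose that $\sum_id_i\dot x_ix_i^e=0$ for $0\le e\le q-2$, and put $\tau(\theta)=\sum_id_i\dot x_ix_i^{q-1}$. Then for every bounded Borel $f$,*
$$\mathbb Ef(A_{\theta_1})-\mathbb Ef(A_{\theta_0})=\frac12\int_{\theta_0}^{\theta_1}\tau(\theta)\prod_i\frac n{d_ix_i(\theta)}\ \mathbb E\big[f(A_\theta)\operatorname{tr}(W_0\cdots W_{q-1})\big]\,d\theta .$$

*Proof.* Both sides integrate $f$ against finite signed measures, so it suffices to compare Fourier transforms. Take $f(A)=e^{\mathrm i\langle B,A\rangle}$ and put $S=BB^T/n^2$.

Integrating out the $H_i$ turns $f(A_\theta)$ into $\prod_i\exp(-\frac{x_i}2\operatorname{tr}G_i^TSG_i)$. Therefore
$$\chi(\theta):=\mathbb Ef(A_\theta)=\prod_i\det(I+x_iS)^{-d_i/2}.$$
After reweighting by this product, the $G_i$ remain independent, and the columns of $G_i$ have covariance $(I+x_iS)^{-1}$. The reweighted mean of $W_i$ is $-\frac{d_ix_i}nS(I+x_iS)^{-1}$. Hence
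$$\mathbb E\big[f(A_\theta)\operatorname{tr}(W_0\cdots W_{q-1})\big]=\chi\,\prod_i\frac{d_ix_i}n\cdot\operatorname{tr}\Big[(-S)^q\prod_i(I+x_iS)^{-1}\Big]. \tag{4.1}$$

Next, the hypothesis gives
$$\sum_i\frac{d_i\dot x_i}{1+x_is}=\frac{\tau\cdot(-s)^{q-1}}{\prod_i(1+x_is)}.$$
Indeed, the numerator of the left side has degree at most $q-1$, and its Taylor series begins with $\tau\cdot(-s)^{q-1}$. It follows that
$$\dot\chi=-\frac\chi2\sum_id_i\dot x_i\operatorname{tr}\big[S(I+x_iS)^{-1}\big]=\frac{\chi\tau}2\operatorname{tr}\Big[(-S)^q\prod_i(I+x_iS)^{-1}\Big].$$
Compare this with (4.1) and integrate. □

We now choose the path. Its parameters are an integer $0\le b\le q-1$, a real $L\ge4q$, and an integer $d_0$ with
$$1\le d_0\le n(2L)^{-b}/16. \tag{4.2}$$
Put $m=q-1-b$ and $h=\lceil13q(2/L)^{b+1}d_0\rceil$, so that $h\le n$. The indices $1,\dots,b$ are *light* and have $d_i=n$. The indices $b+1,\dots,q-1$ are *heavy* and have $d_i=h$.

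**Lemma 4.2.** *There is a path on $[q/L,1]$ satisfying the hypothesis of Lemma 4.1, with $x_0(\theta)=\theta$ and $\tau=d_0\prod_{i\ge1}(\theta-x_i)$. Its light weights stay in $[1/(2L),q/L]$ and its heavy weights stay in $[1,Lq^2]$.*

*Proof.* At $\theta=1$, set $x_i=i/L$ for $1\le i\le b$ and $x_{b+i}=Li^2$ for $1\le i\le m$. For decreasing $\theta$, solve
$$\dot x_i=-\frac{d_0}{d_i}\lambda_i(\theta),\qquad \lambda_i(\theta)=\prod_{a\ne0,i}\frac{\theta-x_a}{x_i-x_a}\qquad(i\ge1).$$
Lagrange interpolation of $\theta^e$ at the nodes $x_1,\dots,x_{q-1}$ gives the required identities for $e\le q-2$. The interpolation remainder for $e=q-1$ gives the formula for $\tau$.

Consider the box in which light weights are within $1/(4L)$ of their initial values, and heavy weights are within $L/(4q)$ of theirs. The equation is smooth on this box, and the stated bounds hold there. It remains to show that the solution does not reach the boundary.

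For a light index, each light factor of $|\lambda_i|$ is at most $2L$. Each heavy factor is at most $1$, because $x_i\le\theta\le1$. By (4.2), $|\dot x_i|\le1/(32L)$.

For the heavy index $b+i$, each light factor is at most $2/L$. The product of the heavy factors is at most
$$\Big(\frac{1+1/(4q)}{1-1/(2q)}\Big)^{q}\prod_{a\in[m]\setminus\{i\}}\frac{a^2}{|a^2-i^2|}\le3\cdot\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le6 .$$
So $|\dot x_{b+i}|\le6(d_0/h)(2/L)^b\le3L/(13q)<L/(4q)$.

The interval has length less than $1$, so no weight reaches the boundary. □

The hard pair is $A^+=A_1$ and $A^-=A_{q/L}$.

**Theorem 4.1.** *Let $n,k,D,\eta,q$ be as in Theorem 3.1. For every polynomial map $F:\mathbb R^{n\times n}\to\mathbb R^k$ of degree at most $D$,*
$$d_{TV}\big(F(A^+),F(A^-)\big)\le(CL)^q(n/h)^m\,n^{-3}.$$

*Proof.* Apply Lemma 4.1 to $f=\varphi\circ F$, where $\varphi$ is an indicator. Given $\theta$ and the $H_i$, the map $F(A_\theta)$ has degree at most $D$ in the $G_i$. Theorem 3.1 therefore bounds the expectation in the integrand by $C^qn^{-4}$. By Lemma 4.2, the remaining factor satisfies
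$$|\tau|\prod_i\frac n{d_ix_i}=\frac n\theta\prod_{i\ge1}\frac{|\theta-x_i|}{x_i}\cdot\frac n{d_i}\le n(2L)^{b+1}(n/h)^m.\qquad\square$$

**Lemma 4.3.** *Let $\epsilon=9q^{3/2}/\sqrt L$. With probability $1-O(qe^{-n/32})$,*
$$\sigma_i(A^+)\ge\tfrac14-\epsilon\ \text{ for } i\le d_0-mh,\qquad \sigma_i(A^+)\le\epsilon\ \text{ for } i>d_0+mh,$$
$$\sigma_i(A^-)\le\epsilon\ \text{ for } i>mh,\qquad \sigma_1(A^-)\le9q^2\sqrt L .$$

*Proof.* By (2.1), with this probability every $G_iH_i^T/n$ has norm at most $9$, and $G_0H_0^T/n$ has $d_0$ singular values that are at least $1/4$. The terms of weight at most $q/L$ have total norm at most $\epsilon$. The heavy terms have total rank at most $mh$. The claims follow from Weyl's inequalities. □

**Choice of $\eta$.** For $\alpha\ge2$ and a large constant $C_1=C_1(p)$, put
$$\eta=\sqrt{C_1D\log(\alpha\log n)/\log n}. \tag{4.3}$$
The bound we want has the form $k\ge n^{2-4\eta}$. This is trivial if $\eta>1/2$, so assume $\eta\le1/2$.

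Then (3.1) gives $(\alpha\log n)^q\le n^{306/C_1}$, and (4.3) gives $\log n\ge C_1$. Taking $C_1$ large, we may therefore assume that $n$ is large, that $(\log n)^q\le n$, and that
$$(2\alpha q)^{cq}\le n \tag{4.4}$$
for any constant $c=c(p)$ specified in advance.

### 4.2 The case of $p=\infty$ and the top singular vector

**Theorem 4.2.** *Let $\alpha\ge2$. Suppose that a degree-$D$ sketch is an $\alpha$-approximation to the operator norm, or finds the top singular vector under gap $\alpha$. Then*
$$k\ge n^2\exp\Big(-C\sqrt{D\log n\cdot\log(\alpha\log n)}\Big).$$

*Proof.* Choose $\eta$ by (4.3). Take $b=q-1$, $d_0=1$ and $L=(10^6\alpha)^2q^3$, so that $m=0$. By (4.4), condition (4.2) holds, and Theorem 4.1 gives distance at most $1/n$ for any list of at most $n^{2-\eta}$ measurements. Averaging over its randomness, no sketch of that dimension distinguishes $A^+$ from $A^-$ with advantage more than $1/n$.

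By Lemma 4.3, with probability at least $0.99$,
$$\sigma_1(A^+)\ge1/5,\qquad \sigma_2(A^+)\le10^{-5}/\alpha,\qquad \sigma_1(A^-)\le10^{-5}/\alpha .$$
An $\alpha$-approximation distinguishes the two cases with constant advantage, so it needs $k>n^{2-\eta}$.

For the singular vector we use the reduction of [11]. Append the $n$ linear measurements $z^TA$, for an independent $z\sim N(0,I_n)$, and accept if $|z^TAv'|\ge10^{-3}$. Given $A$ and $v'$, the quantity $z^TAv'$ is a centered Gaussian with standard deviation $|Av'|$.

On the event above, $A^+$ satisfies the gap promise, and a successful output has $|A^+v'|\ge1/10$. Every unit vector has $|A^-v'|\le10^{-5}$. So the test accepts $A^+$ with probability more than $0.6$ and $A^-$ with probability less than $0.1$. Hence $k+n>n^{2-\eta}$, which gives $k\ge n^{2-\eta}/2\ge n^{2-4\eta}$. □

### 4.3 General $p>0$

**Theorem 4.3.** *Let $0<p<\infty$ and $\alpha\ge2$, and suppose that a degree-$D$ sketch is an $\alpha$-approximation to the Schatten $p$-norm.*

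*(a) If $p$ is not an even integer, then*
$$k\ge n^2\exp\Big(-C_p\sqrt{D\log n\cdot\log(\alpha\log n)}\Big).$$

*(b) If $p$ is even and $n\ge n_0(p,D,\alpha)$, then $k\ge n^{2-50\sqrt{D/p}}$.*

*Proof.* In case (a), choose $\eta$ by (4.3). In case (b), take $\eta=25\sqrt{D/p}$. The claim in (b) is trivial if $\eta>1$. Otherwise $q\le306p/625<p/2$ is a constant, so (4.4) and $(\log n)^q\le n$ hold for large $n$. In both cases it suffices to prove $k>n^{2-\eta}$.

Take
$$b=\min\{\lfloor p/2\rfloor,q-1\},\qquad L=(2\alpha q)^{c_p},\qquad d_0=\lfloor n(2L)^{-b}/16\rfloor ,$$
where $c_p$ is large and is fixed before the constant in (4.4). By (4.4), rounding changes $d_0$ and $h$ by factors of at most $2$. Thus
$$n\le32(2L)^bd_0,\qquad h\le26q(2/L)^{b+1}d_0,\qquad n/h\le L^{O_p(1)}.$$
If $k\le n^{2-\eta}$, then Theorem 4.1 and (4.4) give $d_{TV}(F(A^+),F(A^-))\le1/n$.

For large $c_p$ we have $mh\le d_0/2$ and $\epsilon\le1/8$. By Lemma 4.3, with probability at least $0.99$,
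$$\|A^+\|_p^p\ge8^{-p}d_0/2$$
and
$$\|A^-\|_p^p\le n\epsilon^p+mh(9q^2\sqrt L)^p\le O_p(q^{2p+2})\,d_0\big(L^{b-p/2}+\mathbf 1_{m>0}\,L^{p/2-b-1}\big).$$

In case (a) we have $b\le\lfloor p/2\rfloor<p/2$, and $m>0$ implies $b=\lfloor p/2\rfloor$. In case (b) we have $m=0$ and $b<p/2-1$. So every exponent of $L$ that occurs is at most a negative constant depending only on $p$.

For large $c_p$, the lower bound on $\|A^+\|_p$ therefore exceeds $\alpha$ times the upper bound on $\|A^-\|_p$. The sketch then distinguishes the two distributions with constant advantage, a contradiction. □

**Corollary 4.1.** *If $p>0$ is not an integer, the bound of Theorem 4.3(a) holds, with a different constant, even if the input is promised to be positive semidefinite.*

*Proof.* Applying the sketch to $A^TA$ gives a degree-$2D$ sketch for $\|A\|_{2p}=\|A^TA\|_p^{1/2}$. □

### 4.4 Rank ($p=0$)

**Theorem 4.4.** *Let $1\le r<n$, and let $U,V\sim\mathcal G(n,r)$ and $G\sim\mathcal G(n,n)$ be independent. Let $F$ be a polynomial map of degree at most $D$ with $k<\frac{(r+1)(r+4)}{D(D+3)}$ coordinates. Then*
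$$\lim_{\gamma\to0}d_{TV}\big(F(UV^T),F(UV^T+\gamma G)\big)=0 .$$

*Proof.* Let $\mathcal Y$ be the Zariski closure of $F(\mathbb C^{n\times n})$. We first show that the image of the matrices of rank at most $r$ is Zariski dense in $\mathcal Y$.

If not, there is a polynomial $Q$ such that $Q\circ F$ is nonzero but vanishes on all these matrices. Choose a complex matrix of least rank $m\ge r+1$ at which $Q\circ F\ne0$. Write it as $U_0V_0^T$, where both factors have $m$ columns. Put $F'(Z)=F(U_0ZV_0^T)$ for $Z\in\mathbb C^{m\times m}$. Then $Q(F'(I))\ne0$, while $Q(F'(Z))=0$ for every singular $Z$.

Consider the pairs $(B,B')$ such that $F'(I+sB+tB')=F'(I)$ for all $s,t\in\mathbb C$. Comparing the nonconstant coefficients in $s,t$ gives $kD(D+3)/2$ polynomial equations. Since $(0,0)$ is a solution, the solution set has dimension at least $2m^2-kD(D+3)/2$.

For each solution, $I+sB+tB'$ is invertible for all complex $s,t$. Hence every $sB+tB'$ is nilpotent. Theorem 2.2 gives
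$$2m^2-kD(D+3)/2\le3m(m-1)/2,$$
that is, $kD(D+3)\ge m(m+3)$. This contradicts the hypothesis on $k$.

Now write $w=(U,V,G)$ and $f_\gamma(w)=F(UV^T+\gamma G)$. By density and generic smoothness, for almost every real $w$ the point $f_0(w)$ is nonsingular on $\mathcal Y$, and $df_0$ has rank $\dim\mathcal Y$ at $w$. Near $f_0(w)$, the real points of $\mathcal Y$ form a manifold of that dimension, onto which $f_0$ is a submersion.

All the $f_\gamma$ take values in $\mathcal Y$. By the implicit function theorem, near $w$ we can write $f_\gamma=f_0\circ h_\gamma$ for small $\gamma$, where $h_\gamma$ is a smooth family of local diffeomorphisms and $h_0$ is the identity. For a smooth density compactly supported in this neighborhood, its image under $h_\gamma$ converges to it in $L^1$. Its images under $f_\gamma$ and $f_0$ therefore have distance tending to $0$. By a partition of unity, finitely many such densities account for all but an arbitrarily small part of the Gaussian measure. □

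**Theorem 4.5.** *Let $1\le r<n$. A degree-$D$ sketch that distinguishes rank at most $r$ from rank $n$ with probability $2/3$ has*
$$k\ge\frac{(r+1)(r+4)}{D(D+3)}.$$

*Proof.* For $\gamma>0$, the matrix $UV^T+\gamma G$ has rank $n$ almost surely. If $k$ were smaller, Theorem 4.4 and dominated convergence over the choice of $F$ would make the advantage of the sketch tend to $0$ with $\gamma$. □

Taking $r=\lceil n/\alpha\rceil-1$ shows that an $\alpha$-approximation to the rank needs $\Omega(n^2/(\alpha D)^2)$ measurements.

## 5 Polynomial Sketch Algorithms

The following standard constructions show how far the lower bounds could be improved. Let $A^{[D]}=\cdots AA^TA$ be the alternating product of $D$ factors ending in $A$. It has singular values $\sigma_i^D$ and the same right singular vectors as $A$.

**Proposition 5.1.** *For $\alpha\ge2$, there is a degree-$D$ sketch of dimension $O(n+n^2/\alpha^{2D})$ that is an $\alpha$-approximation to the operator norm and finds the top singular vector under gap $\alpha$.*

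*Proof.* Let $s=\lceil3600n/\alpha^{2D}\rceil$. If $s>n$, store $A$. Otherwise store $SA^{[D]}$ for $S\sim\mathcal G(s,n)$.

Let $u$ be a top left singular vector of $A^{[D]}$. With probability at least $2/3$, we have $\|S\|\le3\sqrt n$ and $|Su|\ge\sqrt s/10$. Then
$$\sigma_1^D\sqrt s/10\le\|SA^{[D]}\|\le3\sqrt n\,\sigma_1^D,$$
which determines $\sigma_1$ within a factor $\alpha$.

If $v'$ is a top right singular vector of $SA^{[D]}$, then
$$\sigma_1^D|Su|\le|SA^{[D]}v'|\le\sigma_1^D|Su|\,|\langle v,v'\rangle|+\sigma_2^D\|S\|.$$
Under the gap promise this gives $|\langle v,v'\rangle|\ge1/2$. □

Together with Theorem 4.2, this yields the following.

**Corollary 5.1.** *Let $\alpha=\alpha(n)\ge\log n$ and $D=D(n)$. For either problem of Proposition 5.1, the optimal dimension of a degree-$D$ sketch is $n^{2-o(1)}$ if and only if $\alpha^D=n^{o(1)}$.*

Three further constructions complete the comparison.

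- **Operator norm.** The single measurement $\operatorname{tr}\big((A^TA)^{\lceil\log_2n\rceil}\big)$ gives a 2-approximation. For constant $\alpha$, the range of degrees in which Theorem 4.2 gives $n^{2-o(1)}$ is therefore optimal up to a $\log\log n$ factor.

- **Even $p$.** If $2D$ divides $p$, apply the Schatten $(p/D)$-norm sketch of [11] to $A^{[D]}$, or a Frobenius norm sketch when $p=2D$. This gives a constant-factor approximation with dimension $O_p(n^{2-4D/p})$.

- **Rank.** A Gaussian bilinear sketch $SAT$ of size $(r+1)\times(r+1)$ solves the problem of Theorem 4.5, and so does its determinant alone. That theorem is thus tight up to a constant factor for constant $D$, and exactly tight at $D=r+1$.

## References

[1] A. Andoni and H. L. Nguyễn. Eigenvalues of a matrix in the streaming model. In *SODA*, 2013.

[2] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 33(1), 2003.

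[3] V. Braverman, S. R. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff, and L. F. Yang. Matrix norms in data streams: faster, multi-pass and row-order. In *ICML*, 2018.

[4] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

[5] J.-Y. Charbonnel and A. Moreau. Nilpotent bicone and characteristic submodule of a reductive Lie algebra. *Transform. Groups*, 14, 2009. arXiv:0705.2685.

[6] E. M. Chirka. *Complex Analytic Sets.* Kluwer, 1989.

[7] I. Diakonikolas, D. M. Kane, S. Liu, and T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398, 2025.

[8] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.

[9] M. B. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A*, 76, 2007.

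[10] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

[11] Y. Li, H. L. Nguyễn, and D. P. Woodruff. On sketching matrix norms and the top singular vector. In *SODA*, 2014.

[12] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In *APPROX-RANDOM*, 2016.

[13] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.

[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications.* Cambridge University Press, 2012.

[15] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

[16] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Math. 1834, Springer, 2004.

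## Appendix A: Proof of Lemma 3.1

We start with a standard volume estimate.

**Lemma A.1.** *Let $Z$ be the set of common zeros of $K<N$ real polynomials of degree at most $D$ on $\mathbb R^N$ at which their gradients are independent. Let $Q$ be a convex set whose projection onto any $N-K$ coordinates has volume at most $V$. Then $\mathcal H^{N-K}(Z\cap Q)\le(ND)^KV$.*

*Proof.* At each point of $Z$, the squared Jacobians of the $\binom NK$ coordinate projections sum to $1$. Their absolute values therefore sum to at least $1$. By Bézout's theorem, a fiber of one projection contains at most $D^K$ points of $Z$ where its Jacobian is nonzero. Apply the area formula to each projection and add. □

*Reductions.* Adding unused Gaussian variables, we may assume $K<N\le R$. By approximation in $L^1$ of the law of $P(X)$, we may assume that $\psi$ is continuous. The expectation in Lemma 3.1 is then continuous in the coefficients of $P$.

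For all but finitely many $\epsilon$, the map $P(x)+\epsilon(x_1,\dots,x_K)$ has a $K\times K$ Jacobian minor that is not identically zero. Our bound does not depend on the coefficients, so we may assume this of $P$ itself.

*The Jacobian.* Let $\Delta_S$ be the $K\times K$ minors of $dP$, each of degree at most $KD$. Put
$$J(z)=\Big(\sum_S|\Delta_S(z)|^2\Big)^{1/2}\quad(z\in\mathbb C^N),\qquad \mu=\max_S\|\Delta_S(X)\|_{L^2}>0 .$$
By (2.3) and Markov's inequality, the set
$$\mathcal E=\{x\in\mathbb R^N:\ |x|\le R,\ J(x)\ge\mu R^{-3KD}\}$$
satisfies $\Pr\{X\notin\mathcal E\}\le C/R$.

For an upper bound on $J$, expand each $\Delta_S$ in the orthonormal Hermite basis. There are at most $(N+1)^{KD}$ terms, and each coefficient has absolute value at most $\mu$. The one-variable basis polynomial of degree $s$ is $\mathbb E(z+\mathrm i\xi)^s/\sqrt{s!}$ with $\xi\sim N(0,1)$, which has modulus at most $(|z|+\sqrt s)^s$. Consequently,
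$$J(z)\le\mu R^{CKD}\qquad\text{for all }z\in\mathbb C^N\text{ with }|z|\le R(N+1). \tag{A.1}$$

*The image.* Let $\Omega=P(\{x\in\mathbb R^N:|x|\le R\})$, a compact set of positive volume. We claim that
$$\operatorname{vol}_K(\Omega)\le\mu R^{CKD}. \tag{A.2}$$
This is an estimate of quantitative Sard type (see [16]). We need a version with no factor exponential in $N$, and obtain it from the complex fibers.

Let
$$\Gamma=\{z\in\mathbb C^N:\ |z|<R(N+1),\ \operatorname{Im}P(z)=0,\ J(z)\ne0\}.$$
This is a real manifold of dimension $2N-K$. By Lemma A.1,
$$\mathcal H^{2N-K}(\Gamma)\le(2ND)^K\kappa_{2N-K}\big(R(N+1)\big)^{2N-K}.$$

The coarea Jacobian of $P:\Gamma\to\mathbb R^K$ is at most $J$. Indeed, it equals $|\det(dP\cdot E)|$ for a complex $N\times K$ matrix $E$ with unit columns. The Cauchy–Binet formula, Cauchy–Schwarz and Hadamard's inequality bound this by $J\det(E^*E)^{1/2}\le J$.

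The critical values of the complex map $P$ lie in a proper algebraic subset of $\mathbb C^K$, which meets $\mathbb R^K$ in a null set. So for almost every $y\in\Omega$, the complex fiber $P^{-1}(y)$ is a closed complex manifold of dimension $N-K$ containing a point $x$ with $|x|\le R$. Its intersection with the open ball $B(x,RN)$ lies in $\Gamma$. Theorem 2.1, the coarea formula and (A.1) give
$$\operatorname{vol}_K(\Omega)\,\kappa_{2N-2K}(RN)^{2N-2K}\le\mu R^{CKD}\,\mathcal H^{2N-K}(\Gamma).$$
Since $\kappa_{d+1}\le2\kappa_d$ and $(1+1/N)^{2N}\le e^2$, this proves (A.2).

*Comparison with independent variables.* Partition $\mathbb R^N$ into cubes of side $R^{-2}$, each of diameter at most $1/R$. On a cube $Q$ that meets $\mathcal E$, the Gaussian density $\phi$ varies by a factor of at most $e^2$. Let $\nu$ be the uniform distribution on $\Omega$. For Borel $Y\subset\mathbb R^K$, the coarea formula, Lemma A.1 and (A.2) give
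$$\begin{aligned}\Pr\{X\in Q\cap\mathcal E,\ P(X)\in Y\}&=\int_{Y\cap\Omega}\int_{P^{-1}(y)\cap Q\cap\mathcal E}\frac\phi J\,d\mathcal H^{N-K}\,dy\\&\le\operatorname{vol}_K(Y\cap\Omega)\,\frac{R^{3KD}}\mu\,(ND)^KR^{-2(N-K)}\sup_Q\phi\\&\le e^\Lambda\,\nu(Y)\Pr\{X\in Q\},\end{aligned} \tag{A.3}$$
provided $C_0$ is large enough.

Let $\hat X$ be the center of the cube containing $X$, so that $|\omega(\hat X)-\omega(X)|\le B/R$. By Hölder's inequality and (A.3),
$$\mathbb E\big[|\langle\psi(P(X)),\omega(\hat X)\rangle|\,\mathbf 1_{X\in\mathcal E}\big]\le\Big(e^\Lambda\int\mathbb E|\langle\psi(y),\omega(\hat X)\rangle|^\Lambda\,d\nu(y)\Big)^{1/\Lambda}\le e\,(\rho+B/R).$$
Replacing $\hat X$ by $X$ costs at most $B/R$, and the event $X\notin\mathcal E$ contributes at most $CB/R$. The total is at most $3\rho+CB/R$. □
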